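# Planar Polyhedral Partitions Have Convexly Liftable Refinements of Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract** The convex lifting method recovers a continuous piecewise affine (PWA) function from a parametric linear program, after refining its partition into a convexly liftable one. In the plane, the known refinement can have quadratically many regions. We prove that every partition of a convex polyhedron in $\mathbb R^2$, bounded or not, into $N$ convex polyhedral regions has a convexly liftable refinement with $O(N)$ regions. Consequently, a continuous PWA function over such a partition, with values in $\mathbb R^{n_u}$, is recovered with one scalar auxiliary variable and $O(n_uN)$ constraints. For $N\ge 3n_u+4$ this order is optimal among programs that minimize the auxiliary variable and have a unique solution. The proof rests on a recursive partition of the plane by three-way convex splits, which cuts each member of a family of disjoint segments at most five times.

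**Keywords** Convex liftings · Inverse parametric linear programming · Regular subdivisions · Binary space partitions · Differences of convex functions

## 1 Introduction

Explicit control laws for constrained linear systems are PWA functions, and they can be expensive to store and to evaluate. Inverse optimality replaces such a function by an optimization problem that has it as its solution. Hempel, Goulart and Lygeros [8] do this by writing each component as a difference of convex functions. Nguyen, Olaru, Rodriguez-Ayerbe, Hovd and Necoara [12] show that one scalar auxiliary variable suffices, also on unbounded domains. The optimal value of this variable is a convex lifting of the partition.

A partition need not admit a convex lifting, and it must then be refined. The general procedure of [11, 12] extends all internal boundaries to a hyperplane arrangement. In the plane, this can turn $N$ regions into $\Theta(N^2)$ regions. Two questions therefore decide how economical the method can be:

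- how many regions does a convexly liftable refinement need?
- how many constraints does the recovered program need?

This paper settles both questions, up to constant factors, for two parameters. The answers are $\Theta(N)$ regions (Theorem 3) and, for programs of the form used in [12] and $N\ge 3n_u+4$, $\Theta(n_uN)$ constraints (Theorems 4 and 5). The same construction gives difference-of-convex decompositions of linear size for planar PWA functions. It also gives conforming weighted Delaunay triangulations of linear size for plane straight-line graphs.

A natural approach would be to cut the plane recursively by lines. By a theorem of Tóth [14], this produces a superlinear number of pieces in the worst case. Our main observation is that the obstruction disappears once a cell may also be split by three rays from a common point.

The results count regions and constraints. They do not bound the coefficients, and Sect. 6 shows that small liftings can require arbitrarily large gains.

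## 2 Notation and Definitions

We write $(p,q)$ and $[p,q]$ for open and closed segments, and $\overline Q$ and $\partial Q$ for the closure and boundary of $Q$. Two open segments or lines *cross* if they meet and are not collinear. All families are finite, and all polyhedra are convex.

A function $\phi$ is *max-affine* if it is the maximum of finitely many affine functions. Its *size* is the least number of these. It is *creased on* a set $E$ if it is nondifferentiable at every point of $E$.

**Definition 1** A *polyhedral partition* of a polyhedron $\mathcal X\subseteq\mathbb R^d$ is a family of full-dimensional polyhedra $\mathcal X_1,\dots,\mathcal X_N$, called *regions*, with disjoint interiors and union $\mathcal X$. A *refinement* is a polyhedral partition of $\mathcal X$ each of whose regions lies in some $\mathcal X_i$.

**Definition 2** ([12]) A *convex lifting* of the partition is a continuous function $\ell:\mathcal X\to\mathbb R$ that equals an affine function $A_i$ on each $\mathcal X_i$, with $A_i>A_j$ on $\mathcal X_i\setminus\mathcal X_j$ for all $j\ne i$. A partition that has one is *convexly liftable*.

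The remaining definitions concern the plane.

**Definition 3** A *tripod* is a union $T$ of three closed rays from a common center, whose consecutive angles lie in $[0,\pi]$ and sum to $2\pi$. Its *sectors* are the components of $\mathbb R^2\setminus T$. The tripod *cuts* an open segment that is contained neither in a sector nor in $T$. It *splits* a nonempty family of open segments if it cuts no member and no sector contains all members.

A tripod is a line, a line together with a ray, or a Y with all angles less than $\pi$. Its sectors are open, convex and unbounded. An open segment is uncut exactly when it lies in the closure of a sector.

**Definition 4** Let $Q$ be bounded, open and convex. A *spike* of $Q$ is a segment $(a,t)$ with *root* $a\in\partial Q$ and *tip* $t\in Q$, oriented from $a$ to $t$. Its *stubs* are the spikes $(a,w)$ with $w\in(a,t]$. It is *positive* for a point $p$ if $p$ lies strictly to the left of its oriented line, and *negative* if $p$ lies strictly to the right.

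**Definition 5** A family of spikes *encloses $p$ positively* if every ray from $p$ meets a member that is positive for $p$. Negative enclosure is defined likewise. The family *encloses* $p$ if it does so with either sign.

The model of an enclosed point is the center of a pinwheel. A point enclosed by spikes of $Q$ lies in $Q$. Along a spike that is positive for $p$, the polar angle about $p$ increases. Every statement below about positive spikes has a mirror image for negative ones.

## 3 Problem Statement

Let $f:\mathcal X\to\mathbb R^{n_u}$ be continuous, and affine on each of the $N$ regions of a polyhedral partition of $\mathcal X\subseteq\mathbb R^2$. Following [12], we consider programs

$$
\min_{z\in\mathbb R,\ u\in\mathbb R^{n_u}} z\quad\text{subject to}\quad (x,z,u)\in\Pi, \tag{1}
$$

where $\Pi$ is a polyhedron. We say that $\Pi$ *recovers* $f$ if, for every $x\in\mathcal X$, problem (1) has a unique solution and its $u$-component is $f(x)$. Nothing is required for $x\notin\mathcal X$, so the inequalities that describe $\mathcal X$ are not counted.

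We seek a convexly liftable refinement with few regions, and a recovering polyhedron with few inequalities. The central task is to find a max-affine function of small size that is creased on prescribed segments with disjoint relative interiors.

## 4 Construction of a Convex Lifting of Linear Size

### 4.1 Existing Results on Refinements and Space Partitions

Convexly liftable partitions are also called regular subdivisions [5]. If the lines $L_i=0$ carry the internal edges of a planar partition, then $\sum_i|L_i|$ lifts a refinement with $O(N^2)$ regions. This is the arrangement used in [11, 12]. We know of no better published bound for arbitrary planar partitions.

The same quadratic bound holds for decompositions of planar PWA functions into differences of convex ones, whose existence is classical [10]. Tran and Wang [16] find minimal decompositions of positively homogeneous functions on $\mathbb R^2$. Brandenburg, Grillo and Hertrich [4] study the general minimization problem. Zanotti [17] represents planar PWA functions by neural networks of linear size, which does not give a linear bound on the pieces of a decomposition.

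A plane straight-line graph with $n$ vertices has a conforming Delaunay triangulation with $O(n^3)$ vertices by Edelsbrunner and Tan [7], and with $O(n^{2.5})$ vertices by Bishop [3]. Alexa [1] computes conforming weighted Delaunay triangulations without added vertices when they exist.

A binary space partition splits cells recursively by lines until the fragments of the input are separated. For $n$ disjoint segments, Paterson and Yao [13] obtain $O(n\log n)$ fragments. Tóth [14, 15] shows that the worst-case optimum is $\Theta(n\log n/\log\log n)$.

Several ideas below come from earlier work. Splitting along a segment that spans its cell is the free cut of [13]. Segments attached to the cell boundary, and the cycles they form, are used in [2, 15]. Enclosures are instances of the visibility cycles that Edelsbrunner [6] excludes from regular subdivisions. Jaume and Rote [9] study hierarchies of regular subdivisions, and perturbing heights on successively smaller scales is standard [5].

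### 4.2 Splitting a Family of Spikes

In this subsection and the next, $Q$ is bounded, open and convex. For $p\in Q$ and a spike $s$ whose line misses $p$, the *shadow* of $s$ is

$$
D_p(s)=\{x\in\overline Q:\ (p,x)\cap s\ne\emptyset\}.
$$

It is relatively open in $\overline Q$. A point of $\partial Q$ lies in it as soon as the ray from $p$ through that point meets $s$.

**Lemma 1** *Let $s$ and $s'=(a',t')$ be disjoint spikes of $Q$, and let $s$ be positive for $p\in Q$.*

1. *If $s'$ is not positive for $p$ and $a'\in D_p(s)$, then $s'\subset D_p(s)$.*
2. *If $s'$ is positive for $p$ and $y\in s'\setminus D_p(s)$, then $[y,t']$ misses $D_p(s)$.*

*Proof* Let $s=(a,t)$ and write $x=p+\alpha(a-p)+\beta(t-p)$. Within $\overline Q$, the shadow is given by $\alpha>0$, $\beta>0$ and $\alpha+\beta>1$. On it, $\beta/\alpha$ is an increasing function of the polar angle about $p$.

Let a point start in the shadow and move along a segment in $\overline Q$ with nonincreasing polar angle. Suppose it first leaves the shadow at $x\in Q$. Until then $\beta/\alpha$ stays bounded, so $\alpha>0$ at $x$. If $\beta=0$ at $x$, then $\alpha\ge1$ and $a\in[p,x]\subset Q$, which is false. Hence $\alpha,\beta>0$ and $\alpha+\beta=1$, that is, $x\in s$.

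For the first claim, move forward from $a'$ along $s'$. For the second, move backward to $y$ from a supposed point of $(y,t']$ in the shadow. In both cases an exit point would lie in $s\cap s'$. □

Given a family of spikes, we say that $p$ *sees* a root $a$ if no member crosses $(p,a)$.

**Lemma 2** *If a nonempty family of disjoint spikes of $Q$ does not enclose $p\in Q$, then $p$ sees a root.*

*Proof* Suppose every root lies in a shadow. Each member $s$ whose line misses $p$ occupies an open arc $I(s)$ of directions from $p$. Call $s$ maximal if $I(s)$ is maximal under inclusion among these arcs. By symmetry, assume that some maximal member is positive.

Let $s'$ be any positive maximal member. The direction of its root lies in $I(s)$ for some maximal $s$. If $s$ were negative, the mirror image of Lemma 1(1) would give $I(s')\subsetneq I(s)$. So $s$ is positive.

The union of the positive maximal arcs therefore contains the clockwise endpoint of each of them. A nonempty finite union of open arcs with this property is the whole circle. Thus $p$ is enclosed. □

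The next lemma shows that a split exists whenever there is no enclosure. It is the step that needs tripods rather than lines.

**Lemma 3** *Let $Q$ be a bounded open convex polygon. A nonempty family of disjoint spikes of $Q$ that encloses no point is split by some tripod.*

*Proof* We first prove the statement for a strictly convex $Q$, in place of a polygon, and for spikes $s_i=(a_i,t_i)$ with disjoint closures.

*Step 1: the convex hull.* If the line of some member crosses no member, this line splits the family. Assume otherwise, and let $H$ be the convex hull of the closed spikes. The line of each $s_i$ crosses some $s_j$, so it meets $\operatorname{int}H$. If $t_i\in\partial H$, this line meets $H$ exactly in $[a_i,t_i]$, which is disjoint from $s_j$. Hence all tips are interior to $H$. By strict convexity, the vertices of $H$ are exactly the roots.

Let $B_i$ be the union of the two closed half-edges of $H$ at $a_i$, and let $U_i$ be the open $\eta$-neighborhood of $\overline{s_i}$. Choose $\eta>0$ so small that the $\eta$-neighborhood of $B_i\cup\overline{s_i}$ misses $U_j$ for all $j\ne i$. Place the origin in $\operatorname{int}H$. Put $H'=(1-\delta)H$, where $0<\delta<1$ and $\delta\|x\|<\eta$ on $H$.

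For $x\in H'$, let $\Lambda(x)=\{a_i\}$ if $x\in U_i$. If $x$ lies in no $U_i$, let $\Lambda(x)$ be the set of roots seen by $x$. Then:

- $\Lambda(x)$ is nonempty by Lemma 2, and $x$ sees all its elements.
- $\Lambda(y)\subseteq\Lambda(x)$ for $y$ near $x$, because the $U_i$ are open and crossings persist under small motions.
- $a_i\in\Lambda(x)$ for $x\in(1-\delta)B_i$, because $[x,a_i]$ stays within distance $\eta$ of $B_i$.

*Step 2: some $x\in H'$ lies in $\operatorname{conv}\Lambda(x)$.* Suppose not. Each $x$ then has a vector $v_x$ with $\langle v_x,a-x\rangle>0$ for all $a\in\Lambda(x)$, and the same vector works at all nearby points. A partition of unity gives a continuous field $v$ on $H'$ with

$$
\langle v(x),a-x\rangle>0\quad\text{for all }x\in H',\ a\in\Lambda(x). \tag{2}
$$

Apply Brouwer's theorem to the map that sends $x$ to the point of $H'$ nearest to $x-v(x)$. A fixed point $x$ minimizes $\langle v(x),\cdot\rangle$ over $H'$. Since $v(x)\ne0$, the minimum is negative and $x\in(1-\delta)B_i$ for some $i$. The vertex $(1-\delta)a_i$ belongs to the smallest face containing $x$, so it is also a minimizer. Hence

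$$
\langle v(x),a_i-x\rangle=\delta\langle v(x),a_i\rangle<0,
$$

contrary to (2).

*Step 3: the tripod.* The point $x$ of Step 2 is not a root, so it lies in no $U_i$. By Carathéodory's theorem, it is in the convex hull of two or three roots that it sees. The rays from $x$ through these roots form a tripod.

A member that meets one of these rays does so between $x$ and the root. It is therefore collinear with the ray and, as it avoids $x$, contained in it. So no member is cut. If one sector contained all members, its closure would contain $H$. This is impossible because $x\in\operatorname{int}H$.

*Step 4: passage to the limit.* Now let $Q$ and the family be as in the statement. Exhaust $Q$ by strictly convex open sets $Q_m$ with $\overline{Q_m}\subset Q$, for example sublevel sets of its logarithmic barrier. For each member $s=(a,t)$ put

$$
s^m=Q_m\cap\bigl(a,\ t+(a-t)/m\bigr).
$$

For large $m$ these are spikes of $Q_m$ with $\overline{s^m}\subset s$, and they enclose no point. They are therefore split by a tripod $T_m$ centered in $\overline Q$.

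Pass to a subsequence along which the centers, directions and angles converge, and along which each $s^m$ always lies in the same one of the three closed wedges of $T_m$. Each $s$ then lies in a closed wedge of the limit tripod $T$, so it is uncut. Suppose a sector of $T$ contained all members. For large $m$, the corresponding sector of $T_m$ would contain all their midpoints, and hence all the uncut segments $s^m$. This contradicts the choice of $T_m$. □

### 4.3 Two Enclosures That Share a Spike

When a family does enclose a point, we will shorten some spikes and allow the removed parts to be cut. This subsection shows that a spike cannot be cut twice on account of enclosures of the same sign, provided that the second enclosure uses no new spikes.

Fix a family $G$ of disjoint spikes of $Q$. A *ring* about $p$ is a family $\Gamma$ of stubs of distinct members of $G$, all positive for $p$, that encloses $p$. Its *visible set* is

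$$
R=\overline Q\setminus\bigcup_{\sigma\in\Gamma}D_p(\sigma).
$$

This set is compact, star-shaped about $p$, and contained in $Q$.

**Lemma 4** *Let $\Gamma_1,\Gamma_2$ be rings about $p_1,p_2$, with visible sets $R_1,R_2$. If $R_1\cap R_2\ne\emptyset$, then $p_1\in R_2$.*

*Proof* Every root lies in the shadow of a member of $\Gamma_j$. Lemma 1(1) therefore gives

$$
\text{a member of $G$ that is not positive for $p_j$ misses $R_j$.} \tag{3}
$$

Suppose $p_1\notin R_2$. Draw $p_1$ and $p_2$ on a horizontal axis, with $p_1$ on the left. Some $\sigma_2\in\Gamma_2$ crosses $(p_1,p_2)$. Being positive for $p_2$, it points downward and is negative for $p_1$. By (3) it misses $R_1$, and so $p_2\notin R_1$. The situation is thus symmetric under the half-turn that exchanges the indices. We may therefore assume that some $x\in R_1\cap R_2$ lies on or above the axis.

The spike $\sigma_2$ misses $[p_1,x]\subset R_1$. It also misses $[p_2,x)$, because $x\in R_2$. If $x$ is on the axis, these two sets cover $[p_1,p_2]$, a contradiction. Otherwise, follow $\sigma_2$ backward from the axis. It enters the triangle $p_1p_2x\subset Q$ and cannot leave through either of the other two sides. But its root lies on $\partial Q$, again a contradiction. □

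**Lemma 5** *Let a tripod $T$ cut $s=(a,t)\in G$, and let $t$ lie in a sector $S$. Write $Q'=Q\cap S$ and $s\cap Q'=(c,t)$. Let $F_1$ be a family of stubs of distinct members of $G\setminus\{s\}$ such that*

- *$F_1$ encloses no point, and $T$ cuts none of its members;*
- *for every $w\in(c,t)$, the family $F_1\cup\{(a,w)\}$ encloses some point positively.*

*Let $Q''\subseteq Q'$ be open and convex with $t\in Q''$. Let $F_2$ be a family of spikes of $Q''$ that are contained, with the same orientation, in distinct members of $G\setminus\{s\}$. If $F_2$ encloses no point, then $F_2\cup\{s\cap Q''\}$ encloses no point positively.*

*Proof* Suppose that $F_2\cup\{s\cap Q''\}$ encloses $p_2$ positively.

*Step 1: the points enclosed earlier stay away from $\partial Q'$.* Keep the members that are positive for $p_2$ and prolong them backward to $\partial Q$. This gives a ring about $p_2$. The added parts lie outside $Q''$, and the visible set $R_2$ is a compact subset of $Q''$.

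Some ray from $p_2$ meets no positive member of $F_2$. Hence $s$ is positive for $p_2$, and this ray meets $s\cap Q''$ in a point of $R_2$. A stub of $s$ casts no shadow on $\overline s$. Lemma 1(2), applied to the other members of the ring, now gives $t\in R_2$.

For $w\in(c,t)$, choose a point $p_w$ enclosed positively by $F_1\cup\{(a,w)\}$. Let $\Gamma_w$ be the ring formed by the members positive for $p_w$, and let $R_w$ be its visible set. By the same argument, $s$ is positive for $p_w$, some point of $(a,w)$ lies in $R_w$, and

$$
[w,t]\subset R_w. \tag{4}
$$

Thus $t\in R_w\cap R_2$, and Lemma 4 gives $p_w\in R_2$ for every $w$.

*Step 2: the choice of $w$.* Since $s$ is cut, $c\in Q\cap\partial Q'$. Since $S$ is unbounded, $\partial Q'$ meets $\partial Q$. Follow $\partial Q'$ counterclockwise from $c$ to its first point $e$ on $\partial Q$. The compact set $\operatorname{conv}(R_2\cup\{e\})$ lies in $Q'\cup\{e\}$, so it misses $c$. Fix $w$ so close to $c$ that $[c,w]$ misses this set, and put $p=p_w$. Then

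$$
[c,w]\cap[p,e]=\emptyset. \tag{5}
$$

Measure angles counterclockwise about $p\in Q'$, with $c$ at angle $0$ and $e$ at angle $\theta\in(0,2\pi)$. Rays with angle in $[0,\theta)$ leave $Q'$ at points of $Q$. Along $[c,w]$ the angle increases from $0$, and by (5) it stays below $\theta$.

*Step 3: the contradiction.* Some $\sigma\in\Gamma_w$ meets $(p,e)\subset Q'$. By (5), $\sigma\ne(a,w)$, so $\sigma\in F_1$. It is uncut and therefore lies in $Q'$, with its root in $\partial Q'\cap\partial Q$.

Follow $\sigma$ backward from $(p,e)$. The angle decreases strictly from $\theta$, and the root cannot have an angle in $[0,\theta)$. Hence $\sigma$ meets every ray with angle in $[0,\theta]$. In particular it meets $(p,c)$.

The segment $[c,w]$ thus starts behind $\sigma$, stays within these rays, and is disjoint from $\sigma$. It follows that $w\in D_p(\sigma)$, contrary to (4). □

### 4.4 An Algorithm for Recursive Partition by Tripods

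Let $\mathcal S$ be a family of $n\ge1$ disjoint bounded open segments. Their closures may touch. A *cell* is a bounded open convex polygon $Q$, and its *fragments* are the nonempty sets $s\cap Q$ with $s\in\mathcal S$. A fragment is *inner* if both its endpoints lie in $Q$, a spike if one does, and a *chord* if neither does.

The algorithm lists the spikes of each cell by age and protects older spikes first.

---

**Algorithm 1** Partition by tripods

*Input:* The family $\mathcal S$ and a cell $Q_0$ containing the closures of its members.

*Output:* A tree of cells whose leaves have no fragments.

Starting with $Q_0$, perform the following *step* on each cell $Q$ that has a fragment.

1. If $Q$ has a chord, let $T$ be its line and go to 5.
2. If $Q$ has no spike, let $T$ be the line of any fragment and go to 5.
3. Set $F=\emptyset$. For each spike $(a,t)$, in the order of the list of $Q$, find the point $b\in[a,t]$ farthest from $a$ such that $F\cup\{(a,b)\}$ encloses no point. Add $(a,b)$ to $F$ if $b\ne a$.
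4. Let $T$ be a tripod that splits $F$.
5. Create a child $Q\cap S$ for each sector $S$ of $T$. List first its spikes that come from spikes of $Q$, in their old order, and then its new spikes.

---

The point $b$ in line 3 exists. Indeed, if a stub completes an enclosure, then so does a slightly shorter stub, by compactness of the circle of directions. The first spike is kept whole, so $F$ is nonempty and Lemma 3 justifies line 4.

If $b\ne t$, every stub $(a,w)$ with $w\in(b,t]$ completes an enclosure. Enclosures persist when a stub is lengthened, so one sign occurs for all these $w$. We assign such a sign to the spike in this step.

**Theorem 1** *Algorithm 1 cuts fragments of any given member of $\mathcal S$ at most five times in total. It stops after fewer than $27n$ steps. The closure of each member meets $T\cap Q$ in at most $18$ steps.*

*Proof* The line of a chord cuts no fragment. Hence chords are never cut, and spikes are cut only by the tripods of line 4. A spike that is cut was shortened in line 3, so it has a sign. Each segment is cut at most once as an inner fragment.

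Fix a segment and one of its endpoints $t$. The cells containing $t$ form a chain. Suppose that the spike of this segment with tip $t$ is cut in $Q$ and again in a later cell $Q''$, with the same sign both times. By symmetry, let the sign be positive.

Let $G$ be the family of spikes of $Q$, and let $s=(a,t)$ be the spike in question. Let $Q'$ be the child containing $t$, and write $s\cap Q'=(c,t)$. The part $(a,b)$ kept in line 3 is empty or uncut, so $b\in[a,c]$. The stubs chosen before $s$ in $Q$ therefore form a family $F_1$ as in Lemma 5.

By the ordering rule, every spike that precedes $s\cap Q''$ in the list of $Q''$ comes from a member of $G\setminus\{s\}$. The stubs chosen for these spikes form a family $F_2$ as in Lemma 5. It encloses no point, while $F_2\cup\{s\cap Q''\}$ encloses a point positively. This contradicts the lemma.

Each of the two ends is thus cut at most once per sign. This gives at most $1+2+2=5$ cuts.

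To count steps, let $\Psi=\sum(2m_Q-1)$, summed over the unprocessed cells that have $m_Q\ge1$ fragments. Initially $\Psi=2n-1$. In no step does one sector contain all fragments, so a step without cuts decreases $\Psi$. A cut replaces one fragment by at most three, so a step with $j$ cuts increases $\Psi$ by at most $4j$. There are therefore at most $5n$ steps with cuts and at most $22n-1$ without.

Finally, the sets $T\cap Q$ of different steps are disjoint, so at most two of them contain an endpoint of a given segment. In any other step where its closure meets $T\cap Q$, its fragment is either cut or contained in $T$. The first case occurs at most five times. In the second case the fragment disappears, which can happen at most $1+2\cdot5=11$ times. The total is at most $18$. □

*Remark 1* With lines in place of tripods, no constant bound on the number of cuts per segment is possible, by the lower bound of [14].

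### 4.5 From Tripods to a Convex Function

The partition produced by Algorithm 1 need not be convexly liftable. We now thicken each tripod slightly and join the functions built for the resulting parts. Taking a maximum, rather than a sum, makes their sizes add.

**Lemma 6** *Let $Z\subset\mathbb R^d$ be compact, let $g_1,\dots,g_r$ be affine, and put $P_j=\{g_j=\max_i g_i\}$. Suppose that each $\phi_j$ is max-affine and creased on $Z\cap V_j$, where $V_j$ is an open set containing $Z\cap P_j$. Then*

$$
\phi=\max_j\,(g_j+\varepsilon\phi_j)
$$

*is creased on $Z$ for all small $\varepsilon>0$.*

*Proof* On the compact set $Z\setminus V_j$, the function $\max_i g_i-g_j$ has a positive lower bound. For small $\varepsilon$, the index $j$ therefore does not attain the maximum defining $\phi$ there. So at every $x\in Z$ the maximum is attained by some $j$ with $x\in V_j$. The function $g_j+\varepsilon\phi_j$ has more than one subgradient at $x$, and each is a subgradient of $\phi$. □

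**Lemma 7** *Given a line $\lambda$ and $m$ closed segments, there are an open set $V\supset\lambda$ and a max-affine function of size at most $2(m+1)$ that is creased on the parts of the segments in $V$.*

*Proof* Let $L_i=0$ be the lines of the segments. The convex function $\sum_i|L_i|$ is creased on them and is affine on each closed region of their arrangement. Keep only the affine pieces whose regions meet $\lambda$. Their maximum equals $\sum_i|L_i|$ on the complement $V$ of the other regions.

Take two parallels sufficiently close to $\lambda$, one on each side. The interior of each retained region meets one of them, and each parallel meets at most $m+1$ such interiors. □

Let $E$ be the union of the closures of the members of $\mathcal S$. For an open set $Q$, let $\kappa(Q)$ be the least $k$ such that, for every compact $K\subset Q$, some max-affine function of size at most $k$ is creased on $E\cap K$. If $Q$ has no fragment, then $\kappa(Q)=1$.

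**Lemma 8** *Let $Q$ be a cell and $T$ a tripod. If the closures of $m$ members of $\mathcal S$ meet $T\cap Q$, then*

$$
\kappa(Q)\le 6(m+1)+\sum_{S\text{ sector of }T}\kappa(Q\cap S).
$$

*Proof* Suppose first that $T$ is a line or a Y. There are two or three affine functions $A_i$ such that the sector $S_i$ is the set where $A_i$ is strictly largest. For a line this is clear. For a Y centered at the origin, choose vectors $e_i$ along the rays with $e_1+e_2+e_3=0$. Then take the linear functions with $A_i(e_i)=-2$ and $A_i(e_j)=1$ for $j\ne i$.

Fix a compact $K\subset Q$, and let $W_{ij}=\{A_i=A_j=\max_k A_k\}\subseteq T$. Apply Lemma 7 to the line containing $W_{ij}$ and to the $m$ segments. Remove from the resulting open set the closures of all other segments, which miss $K\cap W_{ij}$. We obtain an open set $V_{ij}\supset K\cap W_{ij}$ and a function of size at most $2(m+1)$ creased on $E\cap V_{ij}$.

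We apply Lemma 6 to $Z=E\cap K$ and the affine functions

$$
g_i=A_i-\delta,\qquad g_{ij}=\tfrac12(A_i+A_j)\quad(i<j).
$$

The region $P_{ij}$ lies in $\{g_{ij}\ge\max_kA_k-\delta\}$, and these closed sets decrease to $W_{ij}$ as $\delta\downarrow0$. Fix $\delta>0$ so that $K\cap P_{ij}\subset V_{ij}$ for all $i<j$.

On $P_i$ we have $A_i-A_j\ge2\delta$ for all $j\ne i$. Thus $K\cap P_i$ has a compact neighborhood in $Q\cap S_i$, and a function of size at most $\kappa(Q\cap S_i)$ is creased on the part of $E$ in that neighborhood. Lemma 6 gives the claim, with additive term $2(m+1)$ for a line and $6(m+1)$ for a Y.

If $T$ is a line together with a ray, apply the case of a line twice. First use the line, and then use the line of the ray in the appropriate half of $Q$. The additive term is at most $4(m+1)$. □

**Theorem 2** *For any $n\ge1$ bounded closed segments in $\mathbb R^2$ with disjoint relative interiors, some max-affine function of size at most $324n$ is creased on all of them.*

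*Proof* Run Algorithm 1 and apply Lemma 8 at every step. By Theorem 1, there are fewer than $27n$ steps, and the numbers $m$ sum to at most $18n$. The tree has at most $54n$ leaves, counting empty ones. Hence

$$
\kappa(Q_0)\le 6(18n+27n)+54n=324n .
$$

Take $K=E$. □

### 4.6 Partitions of Possibly Unbounded Polyhedra

Unbounded edges are handled in homogeneous coordinates.

**Lemma 9** *Let $C_1,\dots,C_n$, $n\ge1$, be two-dimensional closed convex cones in $\mathbb R^3$ with disjoint relative interiors. Some maximum of at most $1944n$ linear functions is creased on all of them.*

*Proof* Let $g_1,\dots,g_6$ be the functions $\pm x_1,\pm x_2,\pm x_3$, and put

$$
B_j=\{x:\ g_j(x)=1,\ \|x\|_\infty<2\}.
$$

The relative interiors of the cones meet the square $B_j$ in at most $n$ disjoint open segments, whose closures cover $B_j\cap\bigcup_iC_i$. Apply Theorem 2 in the plane $g_j=1$, taking the zero function if there is no segment. Extend each affine piece to a linear function on $\mathbb R^3$. The resulting $\phi_j$ is creased on the part of $\bigcup_iC_i$ in the open cone $V_j$ over $B_j$.

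Apply Lemma 6 with $Z=\{x\in\bigcup_iC_i:\|x\|_\infty=1\}$. The function obtained is a maximum of at most $6\cdot324n$ linear functions. By homogeneity it is creased on the whole cones. □

We can now state the main result.

**Theorem 3** *Every polyhedral partition of a polyhedron $\mathcal X\subseteq\mathbb R^2$ into $N$ regions has a convexly liftable refinement with at most $6000N$ regions.*

*Proof* Assume $N\ge2$, and call the one-dimensional sets $\mathcal X_i\cap\mathcal X_j$ edges. The adjacency graph of the regions is simple and planar, so there are at most $3N$ edges. A relative interior point of an edge has a neighborhood covered by its two regions. The edges therefore have disjoint relative interiors.

Identify $\mathbb R^2$ with the plane $x_3=1$, and apply Lemma 9 to the closed cones over the edges. Distinct linear functions remain distinct on this plane. The restriction is therefore a function $\ell=\max_kA_k$, with at most $5832N$ distinct affine pieces, that is creased on every edge.

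The full-dimensional sets $\mathcal Y_k=\{x\in\mathcal X:\ell(x)=A_k(x)\}$ form a polyhedral partition of $\mathcal X$ with convex lifting $\ell$. Their interiors meet no edge, since $\ell$ is differentiable there. If $\operatorname{int}\mathcal Y_k$ met the interiors of two original regions, a generic segment joining them inside $\operatorname{int}\mathcal Y_k$ would meet an edge. So each $\mathcal Y_k$ lies in one original region. □

Every refinement has at least $N$ regions, so the order is optimal. The constant has not been optimized.

**Corollary 1** *Every plane straight-line graph with $n$ vertices, not all collinear, has a conforming weighted Delaunay triangulation with $O(n)$ vertices. That is, its convex hull has a convexly liftable triangulation of this size that uses all its vertices, and in which each of its edges is a union of edges.*

*Proof* Let $P$ be the convex hull. By Theorem 2, some $\phi$ of size $O(n)$ is creased on the edges of the graph. The polyhedron $\{(x,z):x\in P,\ z\ge\phi(x)\}\subset\mathbb R^3$ has $O(n)$ facets, hence $O(n)$ vertices. Let $V$ consist of their projections and the vertices of the graph.

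Give $v\in V$ the height $\phi(v)+\varepsilon\|v\|^2$, followed by a much smaller generic perturbation. By strict convexity, the lower hull projects to a triangulation that uses all of $V$. A sufficiently small perturbation of heights refines the induced subdivision [5, Chap. 2]. The creases of $\phi$ in $P$ therefore lie on edges of this triangulation. □

*Remark 2* Theorem 3 fails in $\mathbb R^3$ for an elementary reason. Slice the upper half of $[0,1]^2\times[-1,1]$ into $n$ slabs orthogonal to the $x_1$-axis, and the lower half into $n$ slabs orthogonal to the $x_2$-axis. Neighboring regions of a convexly liftable partition share a facet [12, Lemma 2.1]. In a liftable refinement, each facet in the plane $x_3=0$ therefore lies in one of $n^2$ rectangles. At least $n^2=N^2/4$ regions are needed.

## 5 Solution to the Inverse Parametric Linear Programming Problem

In [12], $\Pi$ is obtained as a convex hull. We describe a recovering polyhedron directly by inequalities, so that they can be counted. The argument combines the lifting with the difference-of-convex viewpoint of [8].

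**Theorem 4** *Let $f:\mathcal X\to\mathbb R^{n_u}$ be continuous and PWA over a polyhedral partition of a polyhedron $\mathcal X\subseteq\mathbb R^2$ into $N$ regions. Then $f$ is recovered through (1) by a polyhedron with at most $6000(n_u+1)N$ inequalities.*

*Proof* Let $\ell$ be the convex lifting given by Theorem 3. Let $A_k$ and $f_k$ be the affine functions that agree with $\ell$ and $f$ on the region $\mathcal Y_k$.

Across each edge of the refinement, the normal derivative of $\ell$ increases strictly. The same holds for $\ell+w^Tf$ when $w\in\mathbb R^{n_u}$ is small. This function is then convex along generic segments, and by continuity it is convex on $\mathcal X$. Hence

$$
\ell+w^Tf=\max_k\,(A_k+w^Tf_k)\quad\text{on }\mathcal X. \tag{6}
$$

Choose small vectors $w_0,\dots,w_{n_u}$ that span $\mathbb R^{n_u}$ and sum to zero. Define $\Pi$ by

$$
z+w_j^Tu\ \ge\ A_k(x)+w_j^Tf_k(x)\qquad\text{for all }j,k.
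$$

For $x\in\mathcal X$, (6) shows that these inequalities are equivalent to

$$
z-\ell(x)+w_j^T\bigl(u-f(x)\bigr)\ge0\qquad\text{for all }j.
$$

The point $(z,u)=(\ell(x),f(x))$ is feasible, and summing over $j$ gives $z\ge\ell(x)$. If $z=\ell(x)$, the nonnegative numbers $w_j^T(u-f(x))$ sum to zero. They all vanish, so $u=f(x)$. □

**Corollary 2** *A scalar function as in Theorem 4 is the difference, on $\mathcal X$, of two max-affine functions of size at most $6000N$.*

*Proof* For small $w>0$, write $f=(\ell+wf)/w-\ell/w$ and use (6). □

The dependence on both $N$ and $n_u$ in Theorem 4 is optimal.

**Theorem 5** *For $N\ge3n_u+4$, there is a continuous PWA function from a rectangle to $\mathbb R^{n_u}$, with at most $N$ regions, such that every polyhedron recovering it through (1) needs at least $(n_u+1)N/3$ inequalities.*

*Proof* Put $r=\lceil N/3\rceil\ge n_u+2$, and choose nonzero vectors $d_1,\dots,d_{r-1}$ that positively span $\mathbb R^{n_u}$. On $[0,2r-1]\times[0,1]$, let $f=0$ on the $r$ squares $2k-2\le x_1\le2k-1$. Between them, let

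$$
f(x)=\min\{x_1-2k+1,\ 2k-x_1\}\,d_k\qquad\text{for }2k-1\le x_1\le2k .
$$

This function has $3r-2\le N$ regions.

Let $\Pi$ recover $f$, and discard any inequality in which all variables have zero coefficient. The optimal value $v(x)$ is convex and PWA. In the $k$th square, choose an open disc $B_k$ on which $v$ is affine. The set of inequalities active at $(x,v(x),0)$ is constant on $B_k$. It has at least $n_u+1$ elements, because a unique optimal solution is a vertex of the feasible set. It suffices to show that these $r$ sets are disjoint.

Let $h_x^Tx+h_zz+h_u^Tu\le h_0$ be active on $B_k$. If $h_z=0$, then $h_x=0$ and $h_0=0$. Feasibility then gives $h_u^Td_j\le0$ for all $j$, so $h_u=0$, which was excluded. Hence $h_z\ne0$, and on $B_k$ the function $v$ equals $A(x)=(h_0-h_x^Tx)/h_z$. By convexity, $v\ge A$ on the whole rectangle.

If the same inequality were active on a second disc, then $(x,A(x),0)\in\Pi$ along a segment joining the two discs. So $u=0$ would be optimal along this segment, although $f$ does not vanish identically on it. This contradicts uniqueness. □

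## 6 An Illustrative Example

This example shows how the construction saves regions, and what the saving costs. Let $n\ge2$ and $0<\delta\le1$. Partition $[-1,\delta]\times[0,n]$ into the $N=2n$ regions

$$
[-1,0]\times[j-1,j],\qquad \Bigl[\tfrac{(j-1)\delta}{n},\tfrac{j\delta}{n}\Bigr]\times[0,n],\qquad j=1,\dots,n .
$$

The line arrangement extends every horizontal edge through all vertical strips and has $n(n+1)$ regions. The maximum construction of Sect. 4.5 suggests instead

$$
\ell(x)=\max\Bigl\{\mu|x_1|+\sum_{j=1}^{n-1}|x_2-j|,\ \ \mu\Bigl(2x_1-\frac{\delta}{2n}\Bigr)+\sum_{j=1}^{n-1}\Bigl|x_1-\frac{j\delta}{n}\Bigr|\Bigr\}.
$$

Take $\mu>2n^3/\delta$. On the rectangle, the first term is strictly larger for $x_1\le0$, and the second is strictly larger for $x_1\ge\delta/n$. Thus $\ell$ is creased on all original edges and lifts a refinement with at most $3n$ regions. The horizontal creases end inside the first strip.

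The gains of this lifting grow like $1/\delta$. This cannot be avoided.

**Proposition 1** *Let $\ell$ be a convex lifting of a refinement of this partition with fewer than $N^2/4$ regions. Suppose its gradient jumps by at least $1$ across each original horizontal edge. Then some affine piece of $\ell$ has a gradient of norm at least $1/(8\delta)$.*

*Proof* Suppose all gradients have norm at most $\gamma<1/(8\delta)$. For $1\le j<n$, put

$$
\Delta_j(\tau)=\ell(\tau,j-\tfrac12)+\ell(\tau,j+\tfrac12)-2\ell(\tau,j).
$$

Convexity and the jump condition give $\Delta_j\ge\frac12$ on $[-1,0]$. Hence $\Delta_j\ge\frac12-4\gamma\delta>0$ on $[0,\delta]$. On the vertical midline of each strip, $\ell$ therefore has at least $n-1$ breakpoints. Each of the $n$ strips then contains at least $n$ regions, a contradiction. □

Under this normalization, the gains of liftings of linear size cannot be bounded in terms of $N$ alone.

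## 7 Conclusions

For two parameters, making a polyhedral partition convexly liftable costs only a constant factor in the number of regions. Recovering a continuous PWA function through (1) then takes $O(n_uN)$ constraints, which is the optimal order for $N\ge3n_u+4$. Both upper bounds follow from a recursive partition by tripods that cuts each segment a bounded number of times. The constants are large, and we have not analyzed the running time of the construction. The example shows that the reduction in size can require large gains.
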